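# TWO SHORT COUNTEREXAMPLES FOR AVERAGE REWARD POLICY IMPROVEMENT WITH COMPACT ACTION SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dekker showed that average reward policy improvement can fail in two ways when the state space is finite and the action sets are compact. We give short proofs of both results. In a multichain example with three states, the average rewards converge to a suboptimal limit. In a unichain example with two states, neither the policies nor the bias vectors converge, whatever tie-breaking rule is used. Both statements concern suitable initial policies. In each example an iteration amounts to solving one linear equation and locating the vertex of one parabola.

## 1. INTRODUCTION.

With finitely many states and actions, the policy improvement procedure (PIP) reaches an average optimal policy in finitely many steps. With compact action sets it may run forever, and one has to study its limit. Puterman and Brumelle [1] approached such questions through Newton's method. For the unichain case, Hordijk and Puterman [2] proved that the average rewards tend to the optimum, and they treated the convergence of policies and bias vectors under a uniqueness assumption on the maximizing policy.

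Dekker [3] proved two negative results. In the multichain case the average rewards may have a suboptimal limit (his Theorem 1). In the unichain case without unique maximizers, the policies and bias vectors may have no limit (his Theorem 3). His first example, suggested by Hordijk, has four states and a planar action region. His second has fifteen states, arranged so that two families of actions stay tied, and it diverges if the ties are broken suitably. In both proofs termination is excluded by showing that an explicit recursion cannot reach its irrational fixed point.

This note proves both results from the definition of the PIP. The first example keeps the design of Dekker and Hordijk: two absorbing states, and an optimal action that always loses to a small improvement. The second uses a different mechanism, in which two states exchange roles at every step. It needs no arrangement of ties, and no tie-breaking rule can prevent its divergence. In both examples the arithmetic argument is replaced by the observation that one number stays positive.

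Two related works are cited from memory. Piunovskiy [4] presents a version of Dekker's first example. Golubin [5] gives a counterexample to a result of [2], and proves convergence when some state is recurrent under all policies. I have not been able to compare their texts with the examples below.

## 2. THE MODEL.

The state space $E$ is finite and each state $i$ has a compact action set $A(i)$. The transition probabilities $P_{ij}(a)$ and rewards $r_i(a)$ are continuous in $a$. A policy $f$ selects an action $f(i)$ in each state. It has a transition matrix $P(f)$, a reward vector $r(f)$ and a stationary matrix $\Pi(f)$, the Cesàro limit of the powers of $P(f)$. The model is *unichain* if every $P(f)$ has just one minimal closed set, and *multichain* otherwise.

The average reward $g$ and the bias (or relative value) vector $v$ of $f$ form the unique solution of

$$g=P(f)g,\qquad g+v=r(f)+P(f)v,\qquad \Pi(f)v=0. \tag{1}$$

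In the unichain case all components of $g$ are equal. We write $g^*$ for the optimal average reward.

## 3. THE POLICY IMPROVEMENT PROCEDURE.

Given the current policy $f$ and its vectors $g,v$, put

$$G_i(b)=\sum_j P_{ij}(b)(g_j-g_i),\qquad V_i(b)=r_i(b)+\sum_j P_{ij}(b)(v_j-v_i)$$

for $b\in A(i)$. The first two equations in (1) then read

$$G_i(f(i))=0,\qquad V_i(f(i))=g_i. \tag{2}$$

A policy is *maximizing* if its action in each state $i$ maximizes $V_i$ among the maximizers of $G_i$. The PIP replaces $f$ by a maximizing policy, retaining the old action wherever it qualifies, and stops when no action changes. This is the procedure studied in [3]. Its iterates are denoted by $f^{(n)},g^{(n)},v^{(n)}$. In the unichain case $G_i\equiv0$, so only $V_i$ matters.

## 4. FAILURE OF POLICY IMPROVEMENT IN THE MULTICHAIN CASE.

In Dekker's example the number of minimal closed sets is continuous in the policy, a condition that makes the optimality equations solvable (see [3], [6]). We retain this feature.

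**THEOREM 1.** *There are a three-state multichain model and an initial policy for which $g^{(n)}$ converges to a vector other than $g^*$. The number of minimal closed sets is continuous in the policy, and the maximizing policy is unique at every iteration.*

**PROOF.** States 1 and 2 have one action each and are absorbing, with rewards $0$ and $-1$. Let $A(3)=\{s\}\cup[0,\tfrac12]$. The isolated action $s$ stays in state 3 and earns $1$, so $g_3^*=1$. An action $a\in[0,\tfrac12]$ earns $0$ and has

$$P_{31}(a)=\tfrac12+a-a^2,\qquad P_{32}(a)=a^2,\qquad P_{33}(a)=\tfrac12-a.$$

There are three minimal closed sets under $s$ and two under every other action, so their number is continuous.

Suppose that the current action is $a\in(0,\tfrac12]$, and write $g=(0,-1,-d)$. Then

$$G_3(s)=0,\qquad G_3(b)=(\tfrac12+b)d-b^2\quad(0\le b\le\tfrac12).$$

The equation $G_3(a)=0$ gives $d=a^2/(\tfrac12+a)$, so $0<d<a$. The parabola has its vertex at $b=d/2$, where its value $d/2+d^2/4$ exceeds $G_3(s)$. Hence the next action is uniquely determined and equals $d/2\in(0,a/2)$.

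Starting from any $a\in(0,\tfrac12]$, the actions therefore remain positive and tend to $0$. Thus $g_3^{(n)}\to0<1=g_3^*$. □

At the limiting action $a=0$ we have $G_3(b)=-b^2$ and $v=0$. There $s$ ties with $0$ on $G_3$ and wins on $V_3$. The example thus also shows the discontinuity of the improvement step that was pointed out in [3].

## 5. FAILURE OF POLICY IMPROVEMENT IN THE UNICHAIN CASE.

**THEOREM 2.** *There are a two-state model, irreducible under every policy, and an initial policy for which neither $f^{(n)}$ nor $v^{(n)}$ converges, however ties are broken. The model can be chosen so that the maximizing policy is unique at every iteration, or so that it is unique at none.*

The second alternative gives Theorem 3 of [3].

**PROOF.** Let $E=\{1,-1\}$ and $A(i)=[\tfrac14,1]$. In state $i$, action $a$ moves to the other state with probability $a$, stays otherwise, and earns

$$r_i(a)=ia-c(a),\qquad\text{where } c(a)=\bigl(\max\{0,\tfrac12-a\}\bigr)^2.$$

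Every policy gives an irreducible chain. Say that $f$ has *type $i$* if $f(i)<\tfrac12$ and $f(-i)=1$. We claim that a policy of type $i$ is followed by one of type $-i$.

Let $f$ have type $i$, and put $a=f(i)$ and $d=i+v_{-i}-v_i$. Then

$$V_i(b)=bd-c(b),\qquad V_{-i}(b)=-bd-c(b). \tag{3}$$

By (2) we have $V_i(a)=V_{-i}(1)$, that is, $d=c(a)/(1+a)$. Hence $0<d<\tfrac1{16}$.

Since $c\ge0=c(1)$, the only maximizer of $V_i$ is $b=1$. The function $V_{-i}$ decreases on $[\tfrac12,1]$, and on $[\tfrac14,\tfrac12]$ it is a concave parabola with vertex $(1-d)/2\in(\tfrac14,\tfrac12)$. This vertex is its only maximizer. The maximizing policy is therefore unique and has type $-i$, as claimed.

Start from any policy of type 1. The action in state 1 is then alternately less than $\tfrac12$ and equal to $1$, so $f^{(n)}$ does not converge.

For a policy of type $i$, the stationary probabilities of $i$ and $-i$ are in the ratio $1:a$, so (1) gives $v_i+av_{-i}=0$. Together with $v_{-i}-v_i=d-i$, this yields

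$$v_1+v_{-1}=\frac{1-a}{1+a}\,(d-i). \tag{4}$$

The fraction exceeds $\tfrac13$. The sum is therefore less than $-\tfrac14$ for type $1$ and greater than $\tfrac14$ for type $-1$, so $v^{(n)}$ does not converge.

Finally, replace $A(i)$ by $A(i)\times\{0,1\}$, where the added label affects neither rewards nor transitions. Every iteration now has four maximizing policies. All choices give the same first coordinates and bias vectors as before, so both sequences still diverge. □

Two states are the fewest possible: with one state, the first improvement maximizes the reward and the procedure then stops.

The ties can also be placed between actions with different transition probabilities. Split state 1 into two copies, each of which either stays put or moves to $-1$, and start them with the same action. Let the label chosen in state $-1$ decide which copy is entered. The model is unichain, and its recurrent class is the two-state chain above. The unused copy satisfies the same equation (2) as the other, so it has the same bias and the same maximizing actions. The oscillation is therefore unchanged.

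The limiting behaviour is easily read off. Each step replaces $\tfrac12-a$ by $d/2\le\tfrac18(\tfrac12-a)$, so $a\to\tfrac12$ and $d\to0$. By (4) and the definition of $d$, the vector $(v_1^{(n)},v_{-1}^{(n)})$ has the two limit points $(\tfrac13,-\tfrac23)$ and $(\tfrac23,-\tfrac13)$. As in Dekker's example, they differ by a constant vector. Normalizing by $v_1=0$ would thus make the relative values converge, but it would leave (3) and the oscillating policies unchanged. This recovers the closing observation of [3], that a state recurrent under all policies does not ensure convergence of the policies.

Lastly, the unlabelled example shows that uniqueness of the maximizer at the iterations actually performed is not enough for convergence, so the assumption of [2], as summarized in [3], must be read more strongly. In our example uniqueness fails in the limit: for $d=0$, every $b\in[\tfrac12,1]$ maximizes both functions in (3). In view of [5], no priority is claimed for this observation.
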